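# Five Points: The Minimal Order of a Distance-Based Measure of Dependence in $\ell_p^d$ for $p>2$ and $d\ge 6$

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Distance covariance is an average over four observations. Ball Covariance, which was designed for spaces where distance covariance fails, is an average over six. We ask how many observations a function of the pairwise distances must involve if its expectation is to vanish exactly under independence. When $X$ lies in $\mathbb R^d$ with the $\ell_p$ norm, $2<p\le\infty$ and $d\ge6$, and $Y$ lies in any nonzero finite-dimensional normed space, the answer is five. We prove the following. (i) In these spaces, every four-point distance measure that is nonnegative and vanishes under independence also vanishes whenever $X$ has a conditional density given $Y$. (ii) For measures based on ranks of distances, the same holds for all $1<p<\infty$ and $d\ge3$, including Euclidean space. (iii) A known five-point rank measure characterizes independence in all finite-dimensional normed spaces, so both lower bounds are attained.

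**KEYWORDS:** Ball Covariance; Distance covariance; Rank; Schoenberg's problem; U-statistic.

## 1. Introduction

Shapes, matrices and curves are often analyzed through their pairwise distances alone. Many measures of dependence for such objects are expectations of a function of the distances among a fixed number of independent observations. This number is called the order of the measure. It is the degree of the associated U-statistic, and direct evaluation at order $m$ takes $O(n^m)$ operations for a sample of size $n$. We study how small the order can be.

On the real line, the measure of Hoeffding (1948) has order five, and the sign covariance of Bergsma and Dassios (2014) has order four. For Euclidean vectors, order four is attained by distance covariance (Székely, Rizzo, and Bakirov 2007), the Hilbert–Schmidt independence criterion (Gretton et al. 2005), and the projection-averaged sign covariance (Kim, Balakrishnan, and Wasserman 2020). However, Lyons (2013) showed that distance covariance requires strong negative type to characterize independence. This excludes $\ell_p^d=(\mathbb R^d,\|\cdot\|_p)$ when $p>2$ and $d\ge3$. Motivated in part by these spaces, Pan et al. (2020) introduced Ball Covariance, a rank measure of order six. Moon and Chen (2022) then proposed a related measure of order five, and Wang et al. (2024) and Chen and Dubey (2024) developed further extensions.

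It is natural to ask whether a better four-point formula would make the additional observations unnecessary. The closest earlier results come from the solution of Schoenberg's problem. For $p>2$ and $d\ge3$, no nonconstant continuous function of the $\ell_p^d$ norm is positive definite (Misiewicz 1989; Zastavnyi 1993; see also Koldobsky 1992). Thus, distance covariance cannot be repaired by a continuous transformation of the distance. A general four-point kernel, however, may combine all six distances and may be discontinuous, as rank kernels are. To our knowledge, no lower bound has been available for this class.

In this article, we rule out all four-point kernels when $p>2$ and $d\ge6$. The failure extends to the most regular alternatives: a four-point measure that is nonnegative and vanishes under independence is zero at every nondegenerate Gaussian law, however strong the correlation. We also show that rank measures need five points even in three-dimensional Euclidean space. In these settings, the order of Ball Covariance can be lowered by exactly one.

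Section 2 defines the class of measures and gives the lower and upper bounds. Section 3 draws the consequences for testing, and Section 4 lists the cases that remain open. All proofs are in the appendix.

## 2. Distance Kernels and Their Order

### 2.1. Distance Kernels

Let $(\mathscr X,\rho)$ and $(\mathscr Y,\zeta)$ be nonzero separable Banach spaces with their induced distances. Let $(X_i,Y_i)$, $i\ge1$, be iid with law $\theta$, whose marginals are $\mu$ and $\nu$.

**Definition 2.1.1.** A *distance kernel of order $m$* is a Borel function $h$ of two $m\times m$ matrices that is bounded on bounded sets. Whenever the expectation exists, set
$$T_h(\theta)=E\,h\big((\rho(X_i,X_j))_{i,j\le m},\ (\zeta(Y_i,Y_j))_{i,j\le m}\big).$$
We call $h$ a *rank kernel in $X$* if it depends on its first matrix only through the signs of the differences between entries. It is a *rank kernel* if this holds for both matrices.

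**Definition 2.1.2.** The kernel $h$ is *valid* if $T_h(\theta)\ge0$ for every finitely supported $\theta$, with equality when such a $\theta$ is a product law. It *characterizes independence* if, among laws of bounded support, $T_h(\theta)=0$ holds exactly when $\theta=\mu\otimes\nu$.

By Proposition 2.2.1 of Pan et al. (2020), the unweighted squared Ball Covariance is $T_h$ for a valid rank kernel of order six. Squared distance covariance has a kernel of order four, which is valid when both spaces have negative type. The next proposition shows that the sign requirement costs no generality.

**Proposition 2.1.1.** If $h$ characterizes independence, then $h$ or $-h$ is valid.

### 2.2. Kernels of Order Four

A kernel of lower order can be regarded as one of order four. For a kernel of order four, let $\bar h((x_1,y_1),\dots,(x_4,y_4))$ be its average over the 24 orderings of the observations. Our main result is the following.

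**Theorem 2.2.1 (Four-point measures vanish).** Let $\mathscr X=\ell_p^d$ and let $h$ be a valid distance kernel of order four. Assume one of the following conditions.

(a) $2<p<\infty$ and $d\ge6$.

(b) $p=\infty$ and $d\ge4$.

(c) $1<p<\infty$, $d\ge3$, and $h$ is a rank kernel in $X$.

Then, for all $y_1,\dots,y_4\in\mathscr Y$,
$$\bar h((x_1,y_1),\dots,(x_4,y_4))=0\quad\text{for Lebesgue-almost every }(x_1,\dots,x_4).$$
In particular, $T_h(\theta)=0$ whenever $X$ has a conditional Lebesgue density given $Y$ and the expectation exists.

**Remark 2.2.1.** Some condition on $\theta$ is necessary. The Hilbert–Schmidt criterion built from $I(\rho=0)$ and $I(\zeta=0)$ is valid, and it detects dependence between discrete variables. Validity is also needed, because a kernel such as that of distance covariance can detect particular alternatives while its expectation is negative at others.

The proof has three parts. For a finite signed measure $\alpha$ of bounded support on $\mathscr X\times\mathscr Y$, write $P(\alpha)=\int\bar h\,d\alpha^{\otimes4}$. Given finitely supported probability measures $\nu_0,\nu_1$ on $\mathscr Y$, define
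$$S(x_1,x_2;x_3,x_4)=6\int\bar h((x_1,y_1),\dots,(x_4,y_4))\,\nu_0(dy_1)\nu_0(dy_2)\nu_1(dy_3)\nu_1(dy_4).$$
This is a Borel function of the six distances $d_{ij}=\rho(x_i,x_j)$.

**Proposition 2.2.1 (Curvature identities).** If $h$ is valid and of order four, then the following hold.

(i) For finite signed measures $\mu_0,\mu_1$ of bounded support,
$$P(\mu_0\otimes\nu_0+\mu_1\otimes\nu_1)=\int S\,d(\mu_0\otimes\mu_0\otimes\mu_1\otimes\mu_1).$$

(ii) $S$ is symmetric within each pair and under exchange of the two pairs, and
$$S(x_1,x_2;x_3,x_4)+S(x_1,x_3;x_2,x_4)+S(x_1,x_4;x_2,x_3)=0.\tag{1}$$

(iii) For every finitely supported measure $\mu\ge0$, the kernel
$$k_\mu(x,x')=\int S(z,z';x,x')\,\mu(dz)\mu(dz')$$
is positive semidefinite on $\mathscr X$.

The identities in (ii) are those of a symmetrized Riemann curvature tensor, with (1) as the first Bianchi identity.

Now let $\mu$ be supported on $\{x_1,x_2\}$. On a set of points with prescribed distances to $x_1$ and $x_2$, the kernel $k_\mu$ depends only on $\rho(x,x')$. This set is bounded and in general curved, and the kernel may be discontinuous. We therefore need a local version of the solution to Schoenberg's problem.

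**Proposition 2.2.2 (Local Schoenberg property).** Let $\Sigma$ be a sphere of positive radius in $\ell_p^5$ with $2<p<\infty$, or a cube with nonempty interior in $\ell_\infty^3$. Let $f$ be a bounded Borel function such that $f(\|x-x'\|)$ is positive semidefinite on $\Sigma$. Then $f$ is constant on $(0,\varepsilon)$ for some $\varepsilon>0$.

The proof adapts an idea from Zastavnyi (1993): averaging over two transversal directions makes a second derivative vanish. From Proposition 2.2.2, we deduce that $S$ depends on neither $d_{12}$ nor $d_{34}$, apart from degenerate configurations. Identity (1) then eliminates the other four distances.

**Proposition 2.2.3.** Under the assumptions of Theorem 2.2.1, $S=0$ almost everywhere on $(\mathbb R^d)^4$.

### 2.3. The Minimal Order

For real numbers $z_1,\dots,z_4$, let
$$a(z_1,\dots,z_4)=\operatorname{sign}(|z_1-z_2|+|z_3-z_4|-|z_1-z_3|-|z_2-z_4|).$$
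This function depends only on the ordering of its arguments (Bergsma and Dassios 2014). The interpoint-ranking sign covariance of Moon and Chen (2022) has the rank kernel
$$h_5=a\big(\rho(X_5,X_1),\dots,\rho(X_5,X_4)\big)\;a\big(\zeta(Y_5,Y_1),\dots,\zeta(Y_5,Y_4)\big).$$

The next theorem is a short consequence of known results. It combines recent work on sign covariance with ties (Grünewald and Huang 2026; Bergsma and Dassios 2026) with the principle, used by Wang et al. (2024), that balls determine measures in finite dimensions.

**Theorem 2.3.1.** If $\mathscr X$ and $\mathscr Y$ are finite-dimensional, then $T_{h_5}(\theta)\ge0$ for every Borel law $\theta$, with equality if and only if $\theta=\mu\otimes\nu$.

**Theorem 2.3.2 (Minimal order).** Let $\mathscr X=\ell_p^d$ and let $\mathscr Y$ be finite-dimensional.

(i) If $2<p<\infty$ and $d\ge6$, or if $p=\infty$ and $d\ge4$, the least order of a distance kernel that characterizes independence is five.

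(ii) If $1<p<\infty$ and $d\ge3$, the least order of a rank kernel that characterizes independence is five.

(iii) If $1\le p\le2$ or $d\le2$, and $\mathscr Y$ is Euclidean, the least order of a distance kernel that characterizes independence is four.

**Remark 2.3.1.** By restriction, no kernel of order four characterizes independence when $\mathscr X$ contains an isometric copy of a space in (i). Examples are $L_p[0,1]$ for $2<p<\infty$ and $C[0,1]$. Another is the space of symmetric matrices of size at least four with the operator norm. For that space and finite-dimensional $\mathscr Y$, the minimal order is exactly five.

**Remark 2.3.2.** For $K$ objects, the unweighted mutual independence statistic in Remark 2.3.2 of Pan et al. (2020) is a V-statistic of order $2K+2$. In finite dimensions, order five suffices for every $K$. Apply $h_5$ to the $k$th object and the tuple of its predecessors, equipped with the maximum norm, and sum over $k=2,\dots,K$.

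## 3. Test of Independence

### 3.1. Power of the Test Statistics

Let $U_n(h)$ be the U-statistic obtained by averaging $h$ over all tuples of distinct indices. Since Theorem 2.2.1 concerns the kernel itself, it gives an exact finite-sample conclusion.

**Theorem 3.1.1.** Fix a level $\alpha\in(0,1)$.

(i) Under the assumptions of Theorem 2.2.1, suppose that $X$ has a conditional density given $Y$. For every $n\ge4$, almost surely, $U_n(h)=0$ for the observed sample and for every permutation of its $Y$ values. Hence, the randomized permutation test based on $U_n(h)$ has power exactly $\alpha$.

(ii) In finite-dimensional spaces, the test that rejects when
$$U_n(h_5)>\{2\log(1/\alpha)/\lfloor n/5\rfloor\}^{1/2}$$
has level at most $\alpha$ and is consistent against every dependent law.

For example, let $Y,Z_1,\dots,Z_d$ be independent standard normal variables and let $X=(Y+\varepsilon Z_1,\dots,Y+\varepsilon Z_d)$. Part (i) applies for every $\varepsilon>0$, although the correlation of each coordinate with $Y$ tends to one as $\varepsilon\to0$.

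## 4. Conclusion

Ball Covariance differs from distance covariance in two respects: it applies beyond negative type, and it uses only ranks of distances. In the spaces of Theorem 2.3.2(i) and (ii), respectively, each feature alone requires a fifth observation. In finite dimensions, five observations provide both features together.

Some cases are not settled here. For general kernels, we do not know whether order four is possible when $2<p<\infty$ and $d\in\{3,4,5\}$, or when $p=\infty$ and $d=3$. For rank kernels, our argument does not cover the plane. Our lower bounds concern expectations of a single distance kernel. They do not apply to procedures that use coordinates or take suprema over families of kernels.

## Appendix: Proofs

### A.1. Proof of Proposition 2.1.1

Let $\theta_0,\theta_1$ be finitely supported dependent laws. Choose $x\ne x'$ outside the supports of both $X$-marginals, choose $y\ne y'$, and put $\eta=(\delta_{(x,y)}+\delta_{(x',y')})/2$. For $0<t\le1$, the law $(1-t)\theta_i+t\eta$ is dependent, because the conditional laws of $Y$ at $x$ and at $x'$ differ. Thus, $T_h$ is continuous and nonzero along both segments. It follows that $T_h(\theta_0)$ and $T_h(\theta_1)$ both have the sign of $T_h(\eta)$. ∎

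### A.2. Proof of Proposition 2.2.1

Write $Q(\mu_0,\mu_1)=P(\mu_0\otimes\nu_0+\mu_1\otimes\nu_1)$ and fix a finite set $E\subset\mathscr X$. Then $Q$ is a quartic form on $\mathbb R^E\times\mathbb R^E$ that is nonnegative on the positive orthant. If $\mu$ has positive entries and $s,t>0$, then $Q(s\mu,t\mu)=0$, because the underlying measure is a product. This is an interior minimum, so the gradient of $Q$ also vanishes there. Both statements are polynomial identities in $(s,t,\mu)$, and hence hold for all real $s,t$ and all signed $\mu$.

Fix $\mu,\lambda\in\mathbb R^E$. For a $2\times2$ matrix $M$, put
$$q(M)=Q(M_{11}\mu+M_{12}\lambda,\ M_{21}\mu+M_{22}\lambda).$$
The quartic $q$ and its gradient vanish at all real matrices of rank at most one. These matrices are parametrized as outer products, so the same holds over $\mathbb C$. Since the determinant is irreducible, $q=q_1\det$ for a quadratic $q_1$. The vanishing of the gradient forces $q_1$ to vanish on singular matrices too. Therefore,
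$$q(M)=(\det M)^2Q(\mu,\lambda).\tag{2}$$

Taking $M$ diagonal shows that $Q$ has degree two in each argument. By polarization, the kernels of its other bihomogeneous parts vanish at every quadruple of points. The remaining part has kernel $S$, which proves (i).

Symmetry within pairs holds by definition. By (2), $Q(\lambda,\mu)=Q(\mu,\lambda)$, which gives symmetry under exchange of the pairs. Also, $Q(\mu,\lambda+t\mu)=Q(\mu,\lambda)$. The coefficient of $t$ yields $\int S\,d(\mu\otimes\mu\otimes\mu\otimes\lambda)=0$. Polarizing in $\mu$ and using the symmetries gives (1).

Finally, if $\mu$ has positive entries, then $t^2Q(\mu,\lambda)=Q(\mu,\mu+t\lambda)\ge0$ for small $t$. By continuity, $Q(\mu,\lambda)\ge0$ for all $\mu\ge0$ and all signed $\lambda$. This is (iii). ∎

### A.3. Proof of Proposition 2.2.2

For finite signed measures on $\Sigma$, define
$$\langle\alpha,\beta\rangle=\iint f(\|x-x'\|)\,\alpha(dx)\beta(dx').$$
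This form is positive semidefinite. Indeed, write $\alpha=g\lambda$ with $\lambda$ a probability measure and $g$ bounded. Apply the hypothesis to $n^{-1}\sum_{i\le n}g(Z_i)\delta_{Z_i}$ with $Z_i$ iid from $\lambda$, take expectations, and let $n\to\infty$. Denote the resulting seminorm by $|\cdot|_f$.

We translate and rescale $\Sigma$ so that it contains a product $\Gamma\times\Sigma_0$, as follows.

- For $p<\infty$, take $\Sigma=\{x:\|x\|^p=2\}$, with $\Gamma$ and $\Sigma_0$ the unit spheres of $\ell_p^2$ and $\ell_p^3$.
- For $p=\infty$, take $\Sigma=[0,1]^3$, $\Gamma=[0,1]$ and $\Sigma_0=[0,1]^2$.

*Step 1: Averaging over $\Sigma_0$.* Let $\Psi$ be a smooth regular parametrization of a patch of $\Sigma_0$. For $p<\infty$, choose the patch away from the coordinate planes. For $p=\infty$, take the identity. Let $\chi$ be a smooth probability density supported in a small disc, and let $\lambda$ be its image under $\Psi$. Let $R$ be the distance between two independent draws from $\lambda$. We claim that $R$ has density $s\kappa(s)$, where $\kappa$ is Lipschitz on $[0,\infty)$ and vanishes beyond some $s_0$.

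Write the two parameters as $\xi$ and $\xi+\tau e$, with $e$ on the Euclidean unit circle. Then
$$R=\tau\Big\|\int_0^1D\Psi(\xi+z\tau e)e\,dz\Big\|.$$
If the disc is small, this is a $C^2$ function of $\tau$ on an interval $[0,\tau_0]$ longer than the diameter of the disc. Its first two derivatives are bounded, and the first is bounded below by a positive constant, uniformly in $(\xi,e)$. Here we use that the norm is $C^2$ off the origin for $2<p<\infty$, and that $R$ is linear in $\tau$ for $p=\infty$. If $\tau(s)$ denotes the inverse function, the density of $R$ is
$$\iint\chi(\xi)\chi(\xi+\tau(s)e)\,\tau(s)\tau'(s)\,d\xi\,de.$$
The functions $\tau(s)$, $\tau'(s)$ and $\tau(s)/s$ are uniformly bounded and Lipschitz, which proves the claim.

Put $N(t,s)=\|(t,s)\|_p$. For $g,g'\in\Gamma$ at distance $t$,
$$|\delta_g\otimes\lambda-\delta_{g'}\otimes\lambda|_f^2=H(t):=2\int_0^\infty\{f(s)-f(N(t,s))\}\,s\kappa(s)\,ds.$$
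Every $t\in(0,1]$ occurs as such a distance, so $H\ge0$ on this interval.

*Step 2: The behavior of $H$ at zero.* Replace $\kappa(s)$ by $\kappa(N(t,s))$ in the second term. The error is at most a constant times
$$\int_0^{s_0}\{N(t,s)-s\}s\,ds=t^3\int_0^{s_0/t}\{N(1,z)-z\}z\,dz=o(t^2),$$
because the last integrand is bounded and tends to zero at infinity when $p>2$. With $F=f\kappa$, we obtain
$$H(t)=2t^2\int F(tz)\,\eta(dz)+o(t^2),\tag{3}$$
where $\eta$ is the measure $z\,dz$ on $(0,\infty)$ minus its image under $z\mapsto N(1,z)$.

The signed measure $\eta$ is finite and has total mass zero. For $p=\infty$, it equals $zI(z<1)\,dz-\delta_1/2$. For $p<\infty$, its density is
$$z-z(1-z^{-p})^{2/p-1}I(z>1).$$
This is integrable near $z=1$ and is $O(z^{1-p})$ at infinity. Moreover, $\eta((0,z])=\{z^2-(z^p-1)^{2/p}\}/2\to0$ as $z\to\infty$.

Hence, $H(t)=O(t^2)$. For $z>0$ and $\Lambda>0$, we also have
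$$\Big|\frac1\Lambda\int_{e^{-\Lambda}}^1\{F(tz)-F(t)\}\frac{dt}t\Big|\le2\|F\|_\infty\min\Big(1,\frac{|\log z|}\Lambda\Big).$$
By (3), the zero mass of $\eta$, and dominated convergence,
$$\frac1\Lambda\int_{e^{-\Lambda}}^1\frac{H(t)}{t^2}\,\frac{dt}t\longrightarrow0\qquad(\Lambda\to\infty).$$
Since $H\ge0$, there are $t_n\downarrow0$ with $H(t_n)/t_n^2\to0$.

*Step 3: Constancy almost everywhere.* Join $g,g'\in\Gamma$ by an arc in $\Gamma$ of finite length $\ell$. Walk along the arc, stopping whenever the distance from the previous stop first reaches $t_n$. This gives at most $\ell/t_n$ steps of length $t_n$ and at most one shorter step. By the triangle inequality,
$$|\delta_g\otimes\lambda-\delta_{g'}\otimes\lambda|_f\le(\ell/t_n)H(t_n)^{1/2}+O(t_n)\longrightarrow0.$$
Thus, $Ef(N(t,R))=Ef(R)$ for every $t\in(0,1]$.

Now shrink the disc, so that $R\to0$ uniformly. If $p=\infty$, then $N(t,R)=t$ once $R<t$. Hence, $f$ is constant on $(0,1]$, which completes that case. If $p<\infty$, the function $Ef(N(t,R))$ is an average of small translates of $f$ in the variable $t^p$. Continuity of translation in $L_1$ shows that $f$ equals a constant $f_0$ almost everywhere on $(0,1)$.

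*Step 4: Constancy everywhere for $p<\infty$.* Let $J(x)=(\operatorname{sign}(x_i)|x_i|^{p-1})_i$, so that $pJ$ is the gradient of $\|\cdot\|^p$. Two vectors are parallel exactly when their images under $J$ are parallel. Consequently, for $x$ on a sphere centered at the origin in $\ell_p^k$, $k\ge2$, the function $x'\mapsto\|x-x'\|^p$ on that sphere has no critical points other than $\pm x$. The distance from $x$ therefore has an absolutely continuous law under surface measure.

Let $o=(2^{1/p},0,0,0,0)$, and let $\sigma$ be normalized surface measure on the cap $C=\{x\in\Sigma:\|x-o\|<1/2\}$. Then $\langle\alpha,\sigma\rangle=f_0$ for every probability measure $\alpha$ on $C$.

Given $r\in(0,1/2)$, choose $b_1$ and $b_2>0$ so that the circle $\{(b_1,b_2g,0,0):g\in\Gamma\}$ lies in $\Sigma$ at distance $r$ from $o$. Let $\gamma$ be normalized arc length on this circle. The preceding observation with $k=2$ gives $\langle\gamma,\gamma\rangle=f_0$, so $|\gamma-\sigma|_f=0$. By the Cauchy–Schwarz inequality,
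$$f(r)=\langle\delta_o,\gamma\rangle=\langle\delta_o,\sigma\rangle=f_0.\qquad∎$$

### A.4. Proof of Proposition 2.2.3

Given $x_1\ne x_2$, let $k_1$, $k_2$ and $k_{12}$ be the kernels $k_\mu$ for $\mu=\delta_{x_1}$, $\delta_{x_2}$ and $\delta_{x_1}+\delta_{x_2}$. Each is positive semidefinite, and its value at $(x,x')$ depends only on the distances among $x_1,x_2,x,x'$. Moreover,
$$2S(x_1,x_2;x,x')=(k_{12}-k_1-k_2)(x,x').\tag{4}$$

**Lemma A.4.1.** Let $x_1,x_2,x_4$ be distinct. In case (a), assume that they satisfy the triangle inequalities strictly. Let
$$L=\{x:\|x-x_1\|=d_{14},\ \|x-x_2\|=d_{24}\}.$$
Then $x_4$ has a neighborhood $W$ in $L$ with the following property. Suppose that $x_3\in\mathscr X$, and that the functions $k_1(x_3,\cdot)$, $k_2(x_3,\cdot)$ and $k_{12}(x_3,\cdot)$ are constant on each of two disjoint infinite sets $W_1,W_2\subset W$. Then $S(x_1,x_2;x_3,\cdot)$ has the same value on $W_1$ and $W_2$.

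*Proof.* Write $(a,b,c)=(d_{14},d_{24},d_{12})$, and let $k$ be one of the three kernels. On $L$, we have $k(x,x')=f(\|x-x'\|)$, where $f$ is bounded and Borel on $[0,2a]$. The function $f$ depends on $(a,b,c)$ but not on the positions of $x_1$ and $x_2$. We first show that $f$ equals a constant $f_0$ on some interval $(0,\varepsilon)$. For this purpose, we may move $x_1,x_2$ to any positions at distance $c$.

In case (a), take $x_1=0$ and $x_2=(c,0,\dots,0)$. Along a half-circle of radius $a$ in the first coordinate plane, the distance to $x_2$ runs from $|a-c|$ to $a+c$. Thus, $L$ contains a point $(s,t,0,\dots,0)$ with $t>0$. Since $d\ge6$, it contains an isometric copy of the sphere of radius $t$ in $\ell_p^5$, and Proposition 2.2.2 applies.

In case (b), work in $\ell_\infty^4$ with $x_1=0$. If $c<a+b$, take $x_2=(a-b,c,0,0)$. Then $L$ contains $(a,z)$ for all $z$ in the nonempty open set $\{z\in\mathbb R^3:\|z\|<a,\ \|z-(c,0,0)\|<b\}$. If $c=a+b$, take $x_2=(c,0,0,0)$. Then $L$ contains $(a,z)$ whenever $\|z\|<\min(a,b)$. In both situations, Proposition 2.2.2 applies.

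In case (c), the rank property makes $f$ constant on $(0,\min(a,b,c))$.

Return to the original positions and choose $W$ of diameter less than $\varepsilon$. Let $\alpha_n$ be the uniform law on $n$ points of $W_1$ minus the uniform law on $n$ points of $W_2$. Then
$$\iint k\,d\alpha_n\,d\alpha_n=2\{f(0)-f_0\}/n\longrightarrow0.$$
By the Cauchy–Schwarz inequality, $\int k(x_3,\cdot)\,d\alpha_n\to0$. Hence, the two constant values of $k(x_3,\cdot)$ agree, and (4) completes the proof. ∎

For $1<p<\infty$, call a quadruple *regular* if, for each $j=2,3,4$, the vectors $J(x_j-x_i)$, $i<j$, are linearly independent. At a regular quadruple, the map to the six distances has a block triangular Jacobian of rank six. When $d\ge3$, almost every quadruple is regular, because $J$ and its inverse preserve null sets.

*Step 1: Removing $d_{12}$ and $d_{34}$ in case (a).* We use the cone of $p$th powers of distances, as in Ball (1990). Let $\mathcal K\subset\mathbb R^6$ consist of the vectors $D=(d_{ij}^p)_{i<j}$ of quadruples in $\ell_p^k$, with $k$ arbitrary. This is the convex cone generated by the vectors of quadruples on the real line. It is closed, because the generators with coordinate sum one form a compact set. Let $\mathcal U$ be its interior.

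Every regular quadruple has $D\in\mathcal U$. In particular, $(1,\dots,1)\in\mathcal U$, because the quadruple
$$(1,1,0),\quad(1,0,1),\quad(0,1,1),\quad(0,0,0)\tag{5}$$
is regular and equilateral.

Fix $D\in\mathcal U$. Let $e$ be the generator given by $x_3=1$ and $x_1=x_2=x_4=0$, and take the largest $t>0$ with $D-te\in\mathcal K$. The vector $D-te$ lies in a supporting hyperplane of $\mathcal K$. By Carathéodory's theorem in that hyperplane, it is a sum of at most five generators. Thus, $D$ is realized by a quadruple in $\ell_p^6$ in which only $x_3$ has a nonzero sixth coordinate.

Since $D$ is interior, all triangle inequalities are strict. Hence, $J(x_4-x_1)$ and $J(x_4-x_2)$ are independent. Their sixth coordinates vanish, whereas that of $J(x_4-x_3)$ does not. The map $x\mapsto(\|x-x_i\|)_{i\le3}$ is therefore a submersion at $x_4$. For every $r$ sufficiently close to $d_{34}$, infinitely many points of $W$ lie at distance $r$ from $x_3$.

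By Lemma A.4.1, $S$ is locally constant in $D_{34}$ throughout $\mathcal U$. By exchange of the pairs, it is also locally constant in $D_{12}$. The sections of $\mathcal U$ in these two variables are open and convex, so $S$ depends only on the other four coordinates on $\mathcal U$.

*Step 2: Removing $d_{12}$ and $d_{34}$ in case (b).* Here put $D=(d_{ij})_{i<j}$. Any metric on four distinct points is realized in $\ell_\infty^4$ by $x_j=(d_{j1},d_{j2},d_{j3},0)$. Keep $x_1,x_2,x_3$ fixed. Suppose that replacing $d_{34}$ by $r>0$ again gives a metric. Then, for all small $t$, the point $(d_{14},d_{24},r,t)$ lies in $L$ at distance $r$ from $x_3$. By Lemma A.4.1, $S$ is locally constant, and hence constant, on the interval of such $r$. The same holds for $d_{12}$.

No triangle contains both the edges $12$ and $34$, so the admissible values of $(d_{12},d_{34})$ form a product of intervals. Thus, on all quadruples of distinct points, $S$ depends only on the other four distances. Let $\mathcal U$ be the open convex cone on which all triangle inequalities are strict.

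*Step 3: Vanishing on $\mathcal U$ in cases (a) and (b).* Write
$$D=(u,v,w),\qquad u=(D_{12},D_{34}),\quad v=(D_{13},D_{24}),\quad w=(D_{14},D_{23}).$$
We have shown that $S=s(v,w)$ on $\mathcal U$. The function $s$ is defined on the projection $\mathcal Q$ of $\mathcal U$, which is open and convex. The set $\mathcal U$ is invariant under relabeling of the points. By Proposition 2.2.1(ii), $s$ is symmetric, is unchanged when the two entries of either argument are reversed, and satisfies
$$s(v,w)+s(u,w)+s(u,v)=0\qquad\text{on }\mathcal U.\tag{6}$$

Fix $(v,w)\in\mathcal Q$. We claim that $s(v',w)=s(v,w)$ for all $v'$ near $v$. By reversal, we may assume $v_1\ge v_2$. Then $(v,v,v)\in\mathcal U$, since it is the sum of $v_2(1,\dots,1)$ and a nonnegative multiple of the vector given by $x_1=1$, $x_2=x_3=x_4=0$. Applying (6) at $(v,v,v)$ and then at $(v',v,v)$ gives
$$s(v,v)=s(v',v)=0\qquad\text{for }v'\text{ near }v.$$

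Near any point of $\mathcal Q$, identity (6) with a fixed $u$ expresses $s$ as a function of its first argument plus a function of its second. Finitely many such boxes cover the segment from $(v,w)$ to $(v,v)$. Therefore, for $v'$ close enough to $v$,
$$s(v',w)-s(v,w)=s(v',v)-s(v,v)=0.$$
This proves the claim. By symmetry, $s$ is locally constant in each argument. It is thus constant on the open convex set $\mathcal Q$, and (6) shows that the constant is zero. This completes case (a).

In case (b), degenerate triangles have positive probability and need one more argument. Call a four-cycle *strict* if each side is shorter than the sum of the other three. If the cycle $1,3,2,4$ is strict, then $d_{12}$ and $d_{34}$ can be chosen to make all four triangles strict. Step 2 then gives $S(x_1,x_2;x_3,x_4)=0$. If this cycle is not strict, the four distinct points are isometric to points of a line, visited by the cycle in their linear order. The other two four-cycles are then strict, and (1) again gives $S=0$.

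*Step 4: Case (c).* Since (5) is regular and equilateral, there is an open interval $I\subset(0,\infty)$ such that every distance vector in $I^6$ is realized by a regular quadruple.

Fix distinct values in $I$ for the five distances other than $d_{34}$. As functions of $d_{34}\in I$, the three kernels in (4) are step functions whose breakpoints lie among these five values. At a breakpoint $r$, take a regular realization. By the implicit function theorem, $W$ contains infinitely many points whose distance from $x_3$ is slightly below $r$, and infinitely many whose distance is slightly above $r$. By Lemma A.4.1, the values of $S$ on the two sides agree. The same holds for $d_{12}$. Hence, on vectors in $I^6$ with distinct entries, $S=s(v,w)$ for a symmetric function $s$ satisfying (6).

Take any five pairs $u^1,\dots,u^5\in I^2$ with ten distinct entries. Give the edge $ij$ of the complete graph on five vertices the weight $s(u^i,u^j)$. Every triangle has total weight zero. Adding the equations for the triangles $123$ and $124$, and subtracting those for $134$ and $234$, shows that the edges $12$ and $34$ have equal weights. The same applies to any two disjoint edges. Two adjacent edges are both disjoint from a third, so all weights are equal, and hence zero.

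Every strict ordering of six numbers occurs in $I^6$. By the rank property, $S=0$ whenever the six distances are positive and distinct. This holds for almost every quadruple, because the distance map is a submersion almost everywhere. ∎

### A.5. Proof of Theorem 2.2.1

Fix a finite set $F\subset\mathscr Y$ containing $y_1,\dots,y_4$, and disjoint cubes $A_1,\dots,A_n\subset\mathbb R^d$. Identify a real matrix $M=(M_{iy})$ with the measure $\sum_{i,y}M_{iy}\,\mathrm{Leb}|_{A_i}\otimes\delta_y$. Then $P$ becomes a quartic form in $M$. Let $B$ be its symmetric four-linear form.

The form $P$ is nonnegative on nonnegative matrices. Indeed, if $\theta_N$ is the empirical law of a sample from a boundedly supported law $\theta$, then $0\le EP(\theta_N)\to P(\theta)$.

By Propositions 2.2.1(i) and 2.2.3, $P(\mu_0\otimes\nu_0+\mu_1\otimes\nu_1)=0$ for absolutely continuous signed $\mu_0,\mu_1$ of bounded support and positive $\nu_0,\nu_1$ on $F$. This is a polynomial identity in $\nu_0,\nu_1$, so it extends to signed ones. Thus, $P$ vanishes on all matrices of rank at most two.

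Let $\Pi$ be a rank-one matrix with positive entries. It is a local minimum of $P$, so the gradient there is zero and the Hessian is positive semidefinite. For $M$ of rank one, $P(\Pi+tM)=0$ for all $t$, so $M$ lies in the null space of the Hessian. Such matrices span the whole space, and therefore the Hessian is zero. For arbitrary $M$ and small $t$ of either sign, we now have
$$0\le P(\Pi+tM)=4t^3B(\Pi,M,M,M)+t^4P(M).$$
This forces $B(\Pi,M,M,M)=0$. The positive rank-one matrices also span the whole space. Hence, $P\equiv0$, and so $B\equiv0$.

It follows that $\bar h((\cdot,y_1),\dots,(\cdot,y_4))$ integrates to zero over every product of four dyadic cubes of equal size. It therefore vanishes almost everywhere. The last assertion follows by conditioning on $Y_1,\dots,Y_4$. ∎

### A.6. Proof of Theorem 2.3.1

We use two known results.

1. For every pair of real random variables $(U,V)$, the sign covariance $\tau^*(U,V)=E\{a(U_1,\dots,U_4)a(V_1,\dots,V_4)\}$ is nonnegative, and it vanishes exactly under independence (Grünewald and Huang 2026; Bergsma and Dassios 2026).

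2. Let $\pi$ and $\theta$ be finite Borel measures on a finite-dimensional normed space. For $\theta$-almost every $z$, the ratio $\pi(\bar B(z,r))/\theta(\bar B(z,r))$ converges as $r\downarrow0$ to the density of the part of $\pi$ that is absolutely continuous with respect to $\theta$ (Federer 1969, Sections 2.8–2.9).

Conditioning on the fifth observation gives
$$T_{h_5}(\theta)=\int\tau^*\big(\rho(x,X),\zeta(y,Y)\big)\,\theta(dx,dy).$$
This is nonnegative and vanishes under independence.

Conversely, suppose that it vanishes. Then $\rho(x,X)$ and $\zeta(y,Y)$ are independent for $\theta$-almost every $(x,y)$. Give $\mathscr X\times\mathscr Y$ the maximum norm. The measures $\theta$ and $\mu\otimes\nu$ agree on all balls centered at such points. By the second result, $\mu\otimes\nu\ge\theta$. Both are probability measures, so they are equal. ∎

### A.7. Proof of Theorem 2.3.2

For (i) and (ii), the upper bound is Theorem 2.3.1. Suppose that a kernel of order at most four, in the relevant class, characterizes independence. By Proposition 2.1.1, we may assume that it is valid. Let $Y$ take two values, and let $X$ be uniform on one of two disjoint cubes according to the value of $Y$. Theorem 2.2.1 gives $T_h(\theta)=0$, a contradiction.

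For (iii), both spaces have negative type (Schoenberg 1938; Herz 1963). Thus, $\sqrt\rho$ and $\sqrt\zeta$ embed isometrically in separable Hilbert spaces, and $e^{-\rho-\zeta}$ becomes a Gaussian kernel on their direct sum. Such a kernel is integrally strictly positive definite on finite signed measures (Ziegel, Ginsbourger, and Dümbgen 2024, Theorem 3.1). Its quadratic form at $\theta-\mu\otimes\nu$ is $T_h(\theta)$ for the order-four kernel
$$h=e^{-\rho(X_1,X_2)}\big\{e^{-\zeta(Y_1,Y_2)}+e^{-\zeta(Y_3,Y_4)}-2e^{-\zeta(Y_1,Y_3)}\big\}.$$

Finally, suppose that a valid kernel has order at most three, and regard it as having order four. Then $P(\alpha)=0$ whenever $\alpha$ has total mass zero. By Proposition 2.2.1(i), $P(s\delta_{(x,y)}+t\delta_{(x',y')})=Cs^2t^2$ for a constant $C$. Taking $s=-t=1$ gives $C=0$. The kernel thus has expectation zero under a dependent two-point law, and cannot characterize independence. ∎

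### A.8. Proof of Theorem 3.1.1

For (i), given $Y_1,\dots,Y_n$, the vector $(X_1,\dots,X_n)$ has a density. By Theorem 2.2.1, each of the finitely many symmetrized terms in the observed and permuted statistics vanishes almost surely.

For (ii), we have $|h_5|\le1$. The inequality of Hoeffding (1963) for U-statistics bounds the probability of a deviation of at least $t$ from $T_{h_5}(\theta)$, in either specified direction, by $\exp(-\lfloor n/5\rfloor t^2/2)$. The level and the consistency now follow from Theorem 2.3.1. ∎
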